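# A short proof of the asymptotic bias and variance of addition-sequence estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the asymptotic results of Wang, Shen and Tong (2021) on local least absolute deviation regression with pairwise averages. The design is equidistant, the regression function is twice continuously differentiable, and the errors are i.i.d. with a symmetric square-integrable density. We locate the estimator by evaluating its score at one lattice point, and then write the leading term exactly as a sum of independent signs. No empirical process theory, convexity lemma or U-statistic projection is needed. The same argument covers symmetric and random addition at interior points, for all window sizes with $k\to\infty$ and $k/n\to0$. We also show that the first two moments of the normalized estimators converge if and only if the errors have a finite absolute moment of some positive order.

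**Keywords:** Addition sequence; Least absolute deviation; Walsh average; Monotone score

## 1. Introduction

Local polynomial least squares is the standard way to estimate a regression function (Fan and Gijbels, 1996), but it is sensitive to heavy tails. Local least absolute deviation (LAD) regression removes this sensitivity (Fan and Hall, 1994; Wang and Scott, 1994). Its variance, however, is large when the error density is small at the median.

Averaging the observations in pairs is a classical remedy. Hodges and Lehmann (1963) used it to estimate a location, and Sievers (1983) studied it in linear models. Feng et al. (2012) developed a kernel-weighted version, called local Walsh-average regression. Wang, Shen and Tong (2021), hereafter WST, considered two such estimators for equidistant designs. *Symmetric addition* uses the pairs placed symmetrically about the target point, and *random addition* uses all pairs in the window. Their most demanding result, Theorem 3, says that random addition keeps the bias of symmetric addition and reduces its variance by one third.

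There are two established ways to prove such a result. WST follow Wang et al. (2019) and use maximal inequalities for U-processes. The shorter way is the convexity method of Pollard (1991) and Hjort and Pollard (1993); see Wang et al. (2009) for local rank regression and Brunel (2025) for a recent general treatment. Both approaches approximate a random function uniformly in its parameter, and both project a U-statistic onto a sum of independent variables.

In this paper, we show that neither step is needed. Theorem 2 below is Theorem 3 of WST in precise form, and the only probability limit theorem its proof cites is Lindeberg's. The same proof gives the bias and variance in their Theorem 2. It also shows that their Theorem 1 holds exactly when an additional undersmoothing condition is met, and it supplies the correct centering in general. Section 4 treats exact means and variances, which require a moment condition.

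## 2. Estimation methodology

The observations are
$$
Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad 0\le i\le n .
$$
We estimate $m(x_i)$ from $Y_{i-k},\dots,Y_{i+k}$, where $i$ and $k$ may depend on $n$. We assume the following.

- **(C1)** The errors are i.i.d. with a density $f$ that is symmetric about zero, and $g(0):=2\int f^2<\infty$.
- **(C2)** The function $m$ is twice continuously differentiable on $[0,1]$.
- **(C3)** $k\to\infty$, $h:=k/n\to0$, and $k+1\le i\le n-k$.

Finiteness of $g(0)$ is implicit in WST, who normalize by it. Their theorems also assume that $f$ is continuous and that a quadratic model holds exactly in the window. Our theorems need neither assumption.

Put
$$
Y_{jl}=\frac{Y_{i+j}+Y_{i+l}}2,\qquad \eta_{jl}=\frac{\epsilon_{i+j}+\epsilon_{i+l}}2 .
$$
Whenever a minimizer is not unique, any measurable choice is allowed.

### 2.1. An illustration

Let $\hat\theta$ minimize a convex function with subgradient, or score, $S$. Then
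$$
(\hat\theta-\theta)^TS(\theta)\le0\quad\text{for every }\theta. \tag{1}
$$
For a scalar parameter, the sign of $S(\theta)$ tells us on which side of $\theta$ the estimator lies. This is why medians are easy to analyze. Random addition also fits a slope, and then (1) only places $\hat\theta$ in a half-plane.

One well-chosen half-plane is nevertheless enough. Suppose that $S(\theta)$ is close to $\theta-v$ but $\hat\theta$ is far from $v$. Take a short step from $v$ toward $\hat\theta$. The score there points toward $\hat\theta$, which contradicts (1). The contradiction survives if the test point is rounded to a fine lattice, so the score need only be approximated at finitely many nonrandom points. Lemma 1 makes this precise.

### 2.2. Estimation with symmetric addition

Let $\hat m_S(x_i)$ minimize $\sum_{j=1}^k|Y_{-j,j}-\alpha|$ over $\alpha$.

**Theorem 1.** *Under (C1)–(C3), there are nonrandom numbers $b_n^S$ such that*
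$$
\sqrt k\,\{\hat m_S(x_i)-m(x_i)-b_n^S\}\xrightarrow{d}N\Big(0,\frac1{4g(0)^2}\Big),\qquad
b_n^S=\frac{m''(x_i)}6\frac{k^2}{n^2}+o(h^2).
$$

The asymptotic mean square error is therefore $m''(x_i)^2h^4/36+1/\{4g(0)^2k\}$. If $m''(x_i)\ne0$, differentiation gives its minimizer and minimum,
$$
k_{opt}=\Big(\frac9{4g(0)^2m''(x_i)^2}\Big)^{1/5}n^{4/5},\qquad
\frac5{16}\Big(\frac{4m''(x_i)^2}{9g(0)^8}\Big)^{1/5}n^{-4/5}.
$$
These are the formulas in Theorem 2 of WST. Their Theorem 1 uses a different center, which we now examine.

**Corollary 1.** *Assume (C1)–(C3) and the quadratic model*
$$
\frac{m(x_{i-j})+m(x_{i+j})}2=m(x_i)+\frac{m''(x_i)}2\frac{j^2}{n^2},\qquad1\le j\le k. \tag{2}
$$
*Let $\beta_{i1}$ be a median of these $k$ numbers. Then*
$$
2\sqrt k\,g(0)\{\hat m_S(x_i)-\beta_{i1}\}\xrightarrow{d}N(0,1) \tag{3}
$$
*if and only if $m''(x_i)\sqrt k\,h^2\to0$.*

**Remark 1.** WST state (3) without the last condition. The estimator follows the mean of the numbers in (2), not their median. For example, if $m(x)=x^2$ and $k\sim k_{opt}$, the limit in (3) is $N(1/8,1)$.

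### 2.3. Estimation with random addition

Let $\hat m_R(x_i)=\hat\alpha_0$, where $(\hat\alpha_0,\hat\alpha_1)$ minimizes
$$
\sum_{-k\le j<l\le k}\Big|Y_{jl}-\alpha_0-\alpha_1\frac{j+l}{2n}\Big|. \tag{4}
$$
The main result is as follows.

**Theorem 2.** *Under (C1)–(C3), there are nonrandom numbers $b_n^R$ such that*
$$
\sqrt k\,\{\hat m_R(x_i)-m(x_i)-b_n^R\}\xrightarrow{d}N\Big(0,\frac1{6g(0)^2}\Big),\qquad
b_n^R=\frac{m''(x_i)}6\frac{k^2}{n^2}+o(h^2).
$$

**Remark 2.** Here bias and variance mean the center and variance of the normal approximation. This is the sense in which Appendix D of WST derives them. Section 4 treats the exact moments.

**Remark 3.** If $k=O(n^{4/5})$, the center in either theorem may be replaced by $m''(x_i)h^2/6$. For larger windows the theorems remain valid, but this replacement can fail. For $m(x)=(x-1/2)^4$ and $x_i=1/2$, formula (9) below gives a center asymptotic to $h^4/5$, which need not be $o(k^{-1/2})$.

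## 3. Comparison to existing proofs

The shortest earlier route to Theorem 2 that we know is to apply the Basic Corollary of Hjort and Pollard (1993) to (4). That corollary rests on two lemmas. The first upgrades pointwise convergence of random convex functions to uniform convergence on compact sets, and the second compares their minimizers. One must also expand the loss to second order and find the limit of its linear term. Table 1 compares the three routes.

**Table 1.** Steps in the proof for random addition.

| Task | WST | Convexity method | This paper |
|---|---|---|---|
| Preliminary consistency | Uniform law for U-processes | Not needed | Not needed |
| Expansion | Score, uniformly | Loss, to second order | Bounded score, at fixed points |
| Passage to the estimator | Entropy bounds, maximal inequalities, equicontinuity | Convexity lemma and argmin lemma | One test point (Lemma 1) |
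| Reduction to independent terms | Projection | Projection | Exact identity (Lemma 3) |

Each entry in the last column is proved below in a few lines. Since Lemma 1 is not asymptotic, it also gives the tail bound used in Section 4.

Most of the ingredients have precedents. Inverting a monotone scalar score is the method of Hodges and Lehmann (1963). Ferger (2025) applies it to scalar U-process minimizers, with the same kind of score decomposition and variance bound as our Step 2. Lemma 2 is the counting argument of Hoeffding (1948). The identity in Lemma 3 is the relation between Walsh averages and signed ranks due to Tukey (1949).

In several dimensions, monotonicity is used to linearize scores by Jurečková (1971), Brown (1985) and Ritov (1987). Lemma 1 is a finite version of this idea. It combines the device of Minty (1962) of testing an inequality such as (1) at a nearby point with the rounding device of Le Cam (1960). Our contribution is this form of the lemma and the resulting short proof.

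## 4. Exact bias and variance

WST write their conclusions in terms of $\mathrm E[\hat m(x_i)]$ and $\mathrm{Var}[\hat m(x_i)]$. The next theorem shows when this literal reading is justified.

**Theorem 3.** *Assume (C1)–(C3). Let $\hat m=\hat m_S$ and $\sigma^2=1/\{4g(0)^2\}$, or let $\hat m=\hat m_R$ and $\sigma^2=1/\{6g(0)^2\}$.*

*(a) If $\mathrm E|\epsilon_1|^\gamma<\infty$ for some $\gamma>0$, then*
$$
\mathrm E[\hat m(x_i)]-m(x_i)=\frac{m''(x_i)}6\frac{k^2}{n^2}+o(h^2+k^{-1/2}),\qquad
\mathrm{Var}[\hat m(x_i)]=\frac{\sigma^2}k\{1+o(1)\}.
$$

*(b) Otherwise, $\mathrm E|\hat m(x_i)|=\infty$ for all $n$ and $k$.*

**Remark 4.** Part (a) includes Cauchy errors. Part (b) applies to $f(x)=1/\{2(e+|x|)\log^2(e+|x|)\}$, which meets the assumptions of WST.

**Remark 5.** The remainder in the bias is $o(h^2)$ when $k/n^{4/5}$ is bounded away from zero. It is always negligible in the mean square error, but it need not be $o(h^2)$ for smaller windows. Take normal errors, even $k$, and the lower median for $\hat m_S$. The bias is then $-c_k+O(h^2)$, where $c_k>0$ does not depend on $n$, and $n$ may grow so fast that $h^2=o(c_k)$.

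## 5. Conclusion and discussion

The proof has three steps: find a zero of the expected score, bound a variance at a fixed point, and apply (1) at a lattice point. The variance ratio $2/3$ comes entirely from the final count of signs. Symmetric addition gives $k$ independent signs with equal weights, whereas random addition gives $2k+1$ independent signs with weights $0,1,\dots,2k$.

We have treated the equidistant, unweighted setting of the theorems of WST. Lemma 1 does not depend on this setting, but the identity in Lemma 3 uses equal weights on the pairs. Kernel weights would require a different argument at that step.

## Appendix A. Lemmas

Let $\mathcal P$ be either
$$
\mathcal P_S=\{(-j,j):1\le j\le k\}\quad\text{or}\quad\mathcal P_R=\{(j,l):-k\le j<l\le k\}.
$$
Write $\operatorname{ave}$ for the average over $p\in\mathcal P$. The pairs involve $N=2k$ or $N=2k+1$ indices, respectively. In both cases, each of these indices belongs to a fraction $2/N\le1/k$ of the pairs. We use $|\cdot|$ for the Euclidean norm and set $\operatorname{sgn}0=0$.

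By (C1), each $\eta_p$ has the even density $g(t)=2\int f(y-2t)f(y)\,dy$, with $g(0)>0$. This density is continuous, by the Cauchy–Schwarz inequality and the continuity of translation in $L^2$.

**Lemma 1.** *Let $d\in\{1,2\}$, $\delta>0$ and $a,v\in\mathbb R^d$. Let $\Psi:\mathbb R^d\to\mathbb R^d$ satisfy $(a-u)^T\Psi(u)\le0$ for all $u$. If $|a-v|>5\delta$, then some $u\in\delta\mathbb Z^d$ satisfies*
$$
|u-v|\le4\delta\quad\text{and}\quad|\Psi(u)-(u-v)|>\delta .
$$

**Proof.** Write $a=v+tw$ with $|w|=1$ and $t>5\delta$. Choose $u\in\delta\mathbb Z^d$ within $\delta$ of $v+3\delta w$. Then $|u-v|\le4\delta$. The vector $a-u$ is within $\delta$ of $(t-3\delta)w$, so it is nonzero and makes an angle below $30^\circ$ with $w$. If $|\Psi(u)-(u-v)|\le\delta$, then $\Psi(u)$ is within $2\delta$ of $3\delta w$, so it is nonzero and makes an angle at most $\arcsin(2/3)<45^\circ$ with $w$. This gives $(a-u)^T\Psi(u)>0$, a contradiction. $\square$

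**Lemma 2.** *For $p=(j,l)\in\mathcal P$, let the vector $\xi_p$ be a function of $(\epsilon_{i+j},\epsilon_{i+l})$ with $\mathrm E|\xi_p|^2\le B$. Then $\mathrm E|\operatorname{ave}(\xi_p-\mathrm E\xi_p)|^2\le2B/k$.*

**Proof.** Expand the square. Disjoint pairs contribute zero. Each pair meets a fraction at most $2/k$ of the pairs, and each such term is at most $B$ by the Cauchy–Schwarz inequality. $\square$

**Lemma 3.** *Under (C1), as $k\to\infty$, $\sqrt k\operatorname{ave}\operatorname{sgn}\eta_p$ converges in distribution to $N(0,1)$ for $\mathcal P_S$ and to $N(0,2/3)$ for $\mathcal P_R$.*

**Proof.** For $\mathcal P_S$, the terms are $k$ independent fair signs. For $\mathcal P_R$, order the errors by increasing absolute value, and call their signs $s_0,\dots,s_{2k}$. By symmetry, these are independent fair signs. A sum of two errors has the sign of the one with larger absolute value, so almost surely
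$$
\sum_{p\in\mathcal P_R}\operatorname{sgn}\eta_p=\sum_{q=0}^{2k}q\,s_q .
$$
The variance is asymptotic to $8k^3/3$ and the summands are bounded by $2k$, so Lindeberg's theorem applies. Now divide by $|\mathcal P_R|\sim2k^2$. $\square$

## Appendix B. Proof of Theorems 1 and 2

Subtract the tangent line of $m$. For $p=(j,l)$, write
$$
W_p=Y_{jl}-m(x_i)-m'(x_i)\frac{j+l}{2n}=\eta_p+r_p .
$$
Taylor's theorem gives $r_p=m''(x_i)(j^2+l^2)/(4n^2)+o(h^2)$ uniformly in $p$. All indices occur equally often, so $\operatorname{ave}(j^2+l^2)\sim2k^2/3$. Hence
$$
\rho:=\max_p|r_p|=O(h^2),\qquad\operatorname{ave}r_p=m''(x_i)h^2/6+o(h^2). \tag{5}
$$

For $\mathcal P_S$, let $d=1$ and $z_p=1$. For $\mathcal P_R$, let $d=2$ and $z_p=(1,(j+l)/\lambda)^T$, where $\lambda^2=\operatorname{ave}(j+l)^2=(k+1)(2k-1)/3$. Since $\operatorname{ave}(j+l)=0$ and $|j+l|\le2k-1$, in both cases
$$
\operatorname{ave}z_pz_p^T=I,\qquad|z_p|\le3. \tag{6}
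$$
After this change of parameters, $\hat m(x_i)-m(x_i)$ is the first coordinate of a minimizer $\hat\theta$ of the convex function $L(\theta)=\operatorname{ave}|z_p^T\theta-W_p|/\{2g(0)\}$. A subgradient of $L$ is
$$
S(\theta)=\frac1{2g(0)}\operatorname{ave}z_p\operatorname{sgn}(z_p^T\theta-W_p).
$$
Thus $(\hat\theta-\theta)^TS(\theta)\le L(\hat\theta)-L(\theta)\le0$, which is (1).

**Step 1: the center.** The expected score is
$$
M(\theta)=\mathrm ES(\theta)=\operatorname{ave}z_p\int_0^{z_p^T\theta-r_p}\frac{g(y)}{g(0)}\,dy. \tag{7}
$$
Let $\omega(t)=\sup_{|y|\le t}|g(y)/g(0)-1|$, which tends to zero with $t$. Differentiating (7) and using (6) gives the operator norm bound
$$
\|M'(\theta)-I\|\le\omega(3|\theta|+\rho). \tag{8}
$$
So $T(\theta)=\theta-M(\theta)$ has Lipschitz constant $o(1)$ on the ball $|\theta|\le h$. By (7), $T(0)=\operatorname{ave}z_pr_p+o(\rho)=O(h^2)$. For large $n$, therefore, $T$ is a contraction of this ball into itself. Its fixed point $\theta^*$ satisfies $M(\theta^*)=0$ and $\theta^*=T(0)+o(|\theta^*|)$. Hence $\theta^*=O(\rho)$, and its first coordinate is
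$$
b_n:=\theta_1^*=\operatorname{ave}r_p+o(\rho). \tag{9}
$$
By (5), this is the stated bias.

**Step 2: the score at a fixed point.** Define
$$
\Psi(u)=\sqrt k\,S(\theta^*+u/\sqrt k),\qquad Z=\frac{\sqrt k}{2g(0)}\operatorname{ave}z_p\operatorname{sgn}\eta_p .
$$
Then $\mathrm EZ=0$, and $\mathrm E|Z|^2=O(1)$ by Lemma 2. Fix $u$ and put $y_p=z_p^T(\theta^*+u/\sqrt k)-r_p$, so that $\max_p|y_p|\to0$. We have
$$
\Psi(u)+Z=\frac{\sqrt k}{2g(0)}\operatorname{ave}z_p\{\operatorname{sgn}\eta_p-\operatorname{sgn}(\eta_p-y_p)\}.
$$
The mean of this vector is $\sqrt k\,M(\theta^*+u/\sqrt k)$, which tends to $u$ by (8) and $M(\theta^*)=0$. The expression in braces is bounded by 2 and vanishes unless $|\eta_p|\le|y_p|$. Lemma 2 therefore applies with $B=o(1)$, and the variance tends to zero. Thus, for each fixed $u$,
$$
R(u):=\Psi(u)-(u-Z)\xrightarrow{p}0. \tag{10}
$$

**Step 3: the test point.** By (1), Lemma 1 applies to $\Psi$ with $a=\sqrt k(\hat\theta-\theta^*)$ and $v=Z$. For all $\delta,K>0$, it gives
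$$
P\big(|\sqrt k(\hat\theta-\theta^*)-Z|>5\delta\big)\le\frac{\mathrm E|Z|^2}{K^2}+\sum_{u\in\delta\mathbb Z^d,\ |u|\le K+4\delta}P(|R(u)|>\delta).
$$
The sum has a fixed finite number of terms, so it tends to zero by (10). Letting $n\to\infty$ and then $K\to\infty$ gives $\sqrt k(\hat\theta-\theta^*)=Z+o_p(1)$. The first coordinate reads
$$
\sqrt k\,\{\hat m(x_i)-m(x_i)-b_n\}=\frac{\sqrt k}{2g(0)}\operatorname{ave}\operatorname{sgn}\eta_p+o_p(1).
$$
Both theorems now follow from Lemma 3. $\square$

## Appendix C. Proof of Corollary 1

Under (2), $r_p=m''(x_i)j^2/(2n^2)$ and $\rho=|m''(x_i)|h^2/2$. By (9), $b_n^S=m''(x_i)h^2\{1/6+o(1)\}$. Any median of $1^2,\dots,k^2$ is asymptotic to $k^2/4$, so $\beta_{i1}-m(x_i)=m''(x_i)h^2\{1/8+o(1)\}$. The left side of (3) is therefore
$$
2\sqrt k\,g(0)\{\hat m_S(x_i)-m(x_i)-b_n^S\}+g(0)m''(x_i)\sqrt k\,h^2\{1/12+o(1)\}.
$$
The first term converges to $N(0,1)$ by Theorem 1. The second is nonrandom, so (3) holds exactly when it tends to zero. $\square$

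## Appendix D. Proof of Theorem 3

**Part (a).** Put $\Delta=\hat\theta-\theta^*$. It suffices to show that $k^2\mathrm E|\Delta|^4=O(1)$. Uniform integrability and Theorems 1 and 2 then give $\sqrt k\,\mathrm E\Delta_1\to0$ and $k\,\mathrm E\Delta_1^2\to\sigma^2$. Below, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $t$.

*Small deviations.* Choose $\delta_0>0$ with $\omega(13\delta_0)\le1/8$. For large $n$, $3|\theta^*|+\rho\le\delta_0$. If $0<\delta\le\delta_0$ and $|u|\le4\delta$, then (8) gives $|M(\theta^*+u)-u|\le\delta/2$. Apply Lemma 1 to $u\mapsto S(\theta^*+u)$, with $a=\Delta$ and $v=0$. It shows that $|\Delta|>5\delta$ forces $|S-M|>\delta/2$ at one of at most 81 nonrandom points.

We use the inequality of McDiarmid (1989): if a function $F$ of $N$ independent variables changes by at most $D$ when one variable is changed, then $P(|F-\mathrm EF|\ge t)\le2\exp\{-2t^2/(ND^2)\}$. Each coordinate of $S(\theta)$ has this property with $D=3/\{g(0)k\}$. Hence
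$$
P(|\Delta|>t)\le Ce^{-ckt^2},\qquad0<t\le5\delta_0. \tag{11}
$$

*Large deviations.* Suppose that $|\hat\theta|>t\ge2$, and take $n$ so large that $48\rho\le2$. Put $w_p=z_p^T\hat\theta/|\hat\theta|$. By (6), $|w_p|\le3$ and $\operatorname{ave}w_p^2=1$, so $\operatorname{ave}|w_p|\ge1/3$. Inequality (1) at $\theta=\hat\theta/2$ gives
$$
\operatorname{ave}w_p\operatorname{sgn}(w_p|\hat\theta|/2-W_p)\le0 .
$$
Call a pair bad if one of its errors exceeds $t/48$ in absolute value, and let $\kappa$ be the fraction of bad pairs. A bad pair contributes at least $|w_p|-6$. Any other pair has $|W_p|\le t/24$. It contributes $|w_p|$ when $|w_p|\ge1/12$, and so always contributes at least $|w_p|-1/6$. Thus $0\ge1/3-1/6-6\kappa$, that is, $\kappa\ge1/36$.

Each index lies in a fraction $2/N$ of the pairs, so at least $N/72$ errors exceed $t/48$ in absolute value. A union bound over sets of indices and Markov's inequality now give, for some constant $t_1\ge2$,
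$$
P(|\Delta|>t+1)\le P(|\hat\theta|>t)\le2^N(Ct^{-\gamma})^{N/72}\le t^{-ck},\qquad t\ge t_1. \tag{12}
$$

Finally, $k^2\mathrm E|\Delta|^4=4k^2\int_0^\infty t^3P(|\Delta|>t)\,dt$. By (11), the range $t\le5\delta_0$ contributes $O(1)$, and the range $5\delta_0<t\le t_1+1$ contributes $O(k^2e^{-ck})$. By (12), the remaining range contributes $o(1)$. This proves (a).

**Part (b).** More than half of the pairs satisfy $z_p^T\hat\theta\le\hat\theta_1$. This is trivial for $\mathcal P_S$. For $\mathcal P_R$, it holds because the values $j+l$ are symmetric about zero and some of them equal zero. If $\hat\theta_1<\min_pW_p$, all these pairs would have positive residuals, and a small increase of $\hat\theta_1$ would decrease $L$. Hence $\hat\theta_1\ge\min_pW_p$, and
$$
P(\epsilon_1>t)^N\le P(\hat\theta_1>t-\rho).
$$
If $\mathrm E|\hat m(x_i)|<\infty$ for some $n$ and $k$, the right side is $O(1/t)$ as $t\to\infty$. By symmetry, $\mathrm E|\epsilon_1|^\gamma<\infty$ for $0<\gamma<1/N$. $\square$
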